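\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\ket}[1]{|#1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title{Sampling Schr\"odinger Bridges without Computing the Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of drawing one trajectory of a Schr\"odinger bridge on $N$ states with uniformly positive transition probabilities. Existing quantum methods first compute the Schr\"odinger potentials, at a cost of order $N^{3/2}$. We show that this step can be omitted. Any number of damped Sinkhorn iterations can be written as one linear system, with a condition number bounded independently of the number of iterations, and measuring its solution yields a sample. Given coherent samplers for uniformly positive marginals, we draw an endpoint pair to total variation error $\eps$ with $O(\sqrt N\log^5(2/\eps))$ queries, in place of $\widetilde O(N^{3/2}/\eps^2)$. A whole trajectory of horizon $T$ takes $O(T)+\widetilde O(\sqrt N)$ coherent steps of the reference chain. For arbitrary marginals we obtain the same dependence on $N$ at the cost of a factor $1/\eps$. The order $\sqrt N$ is optimal. Finally, we prove that running the bridge from a prescribed state requires $N^{1+\gamma}$ classical entry queries for some $\gamma>0$, so that for this task the quantum speedup is more than quadratic.
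\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 81P68, 68Q12, 60J10, 49Q22, 65C05
\item[Keywords:] Schr\"odinger bridge, Sinkhorn's algorithm, vector Dyson equation, quantum linear systems, query complexity.
\end{description}

\section{Introduction}
Schr\"odinger's problem concerns the most probable behaviour of a cloud of independent particles whose distribution has been observed at two times \cite{Sch}. It is now posed as a minimisation of relative entropy over path laws with two prescribed marginals, and its static part is entropic optimal transport \cite{Leo}. In applications such as generative modelling \cite{DB}, one wants a trajectory drawn from the minimiser, often started at a given state.

Let $P$ be a Markov kernel on $\chi=\{1,\dots,N\}$ with $P(i,j)\ge\omega/N$, and let $\mu_0,\mu_T$ be the prescribed marginals. The bridge $\mathbb Q^*$ reweights the reference path law by a function of $X_0$ and a function of $X_T$. These functions, the Schr\"odinger potentials, solve $2N$ coupled nonlinear equations. Lollier and Neuman \cite{LN} give a quantum sampler for $\mathbb Q^*$ in three stages. It forms $P^T$, computes the potentials by quantum matrix scaling in time $\widetilde O(N^{3/2}/\eps^2)$, and fills in the path with $\widetilde O(TN^2)$ steps of a quantum walk. Here $\omega$ is fixed, $\eps$ is the total variation error, and $\widetilde O$ hides logarithmic factors in $N/\eps$.

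When both marginals are point masses, no potentials are needed. One simulates the chain and amplifies the event that it ends at the right state, which takes $O(\sqrt{N/\omega})$ simulations. We ask whether prescribing two \emph{distributions} is any more expensive than prescribing two \emph{points}. We show that, at fixed accuracy, the same number of simulations suffices. We first review the related work.

\paragraph{Quantum matrix scaling.}
The scaling algorithm used in \cite{LN} is due to Gribling and Nieuwboer \cite{GN}, who improved on van Apeldoorn et al.\ \cite{vA}. There is little room to accelerate it. Scaling a dense matrix requires $\Omega(N^{3/2})$ quantum queries at constant accuracy \cite{vA} and $\Omega(N^2)$ at inverse polynomial accuracy \cite{GN}. Augustino et al.\ \cite{Aug} construct sparse transport plans by computing potentials and then sampling, again with $\widetilde O(N^{3/2})$ queries for two marginals. The lower bounds in these papers do not apply to a single sample.

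\paragraph{Sampling from an iteration without evaluating it.}
Cohen and Roghani \cite{CR} sample classically from the iterates of an optimisation method for matching, and they suggest entropic transport as a further application. Their cost is exponential in the number of rounds. The same is true of the quantum algorithm of Leyton and Osborne for nonlinear maps \cite{LO}, while the quantum estimators of nested expectations in \cite{SWB} treat the depth as a constant. Subsampling the marginals gives classical estimates independent of the support size \cite{RS}, but their constants grow with the ratio between kernel entries, which here may be of order $N$.

\paragraph{Resolvents on trees.}
Adding a damping term to the Schr\"odinger equations gives the vector Dyson equation of random matrix theory on the imaginary axis. Its variational form and its relation to matrix scaling are known \cite{AEK,KR}. So is the representation of its solution as the resolvent of an operator on a Fock space \cite{Shl}. The same recursion on a tree underlies the NAND-tree algorithm of Farhi, Goldstone and Gutmann \cite{FGG}. Our starting point is that the normalised resolvent \emph{vector} is a coherent sample of the damped coupling, so that an optimal quantum linear system solver \cite{Costa,Dal} becomes a sampler. The analytical work consists in controlling and removing the damping.

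\paragraph{Sampling the bridge.}
Theorem~\ref{th:general} treats arbitrary marginals and any endpoint kernel with entries in $[\kappa,1]$. It draws a sample with
\[
O\big(\kappa^{-1/2}\eps^{-1}\log(2/\eps)\big)
\]
queries, whatever the size of the supports. For a Markov reference, $\kappa=\omega/N$, and a kernel query is one simulated trajectory. Theorem~\ref{th:precise} makes the dependence on $1/\eps$ polylogarithmic and holds for every initial state. If $\mu_T\ge\omega/N$, as in the uniform positivity condition of \cite{LN}, it uses
\[
O\big(\sqrt N\,\omega^{-3/2}\log^5(2/\eps)\big)
\]
queries. Thus one sample costs $\widetilde O(\sqrt N)$ even at inverse polynomial accuracy. Theorem~\ref{th:dynamic} deduces that $O(T)+\widetilde O(\sqrt N)$ coherent transitions produce a whole trajectory, with no access to $P^T$ or to Gibbs updates.

\paragraph{Lower bounds.}
Proposition~\ref{prop:lower} shows by standard arguments that $\sqrt N$ is optimal. Theorem~\ref{th:classical} shows that a classical algorithm needs $N^{1+\gamma}$ entry queries to run the bridge from a given state. This exceeds the square of the quantum cost. The proof embeds the fault trees of Zhan, Kimmel and Hassidim \cite{ZKH} in the Schr\"odinger equations.

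\paragraph{Organisation of the paper.}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:damped} studies the damped iteration and its linear representation. Sections~\ref{sec:static} and~\ref{sec:dynamic} present the static and dynamic samplers, and Section~\ref{sec:lower} states the lower bounds. The proofs are in Sections~\ref{pf:damped}--\ref{pf:classical}.

\section{Schr\"odinger Bridges}\label{sec:model}
\paragraph{The static problem.}
Let $\mu,\nu$ be strictly positive probability vectors on disjoint finite sets $\X,\Y$, and let $K:\X\times\Y\to[\kappa,1]$ with $\kappa>0$ known. We treat both sides together. On $V=\X\cup\Y$, let $m$ equal $\mu$ on $\X$ and $\nu$ on $\Y$. Kernels are extended to $V\times V$ symmetrically, with the value zero on pairs from the same side. Put
\[
w(u,v)=K(u,v)m(v),\qquad\text{so that}\qquad \sum_v w(u,v)\le1 .
\]
For $f:V\to(0,\infty)$, write
\[
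Q[f](i,j)=\mu(i)\nu(j)K(i,j)f(i)f(j),\qquad i\in\X,\ j\in\Y .
\]
The static bridge $Q^*$ is the coupling of $\mu$ and $\nu$ that minimises $\sum Q\log(Q/K)$. By Sinkhorn's theorem \cite{Sin,Leo}, $Q^*=Q[f_*]$, where
\begin{equation}\label{eq:schr}
\frac1{f_*(u)}=\sum_v w(u,v)f_*(v),\qquad u\in V .
\end{equation}
The positive solution is unique up to multiplication by reciprocal constants on $\X$ and $\Y$. We fix it by requiring $\langle\mu,f_*\rangle=\langle\nu,f_*\rangle=:s_*$, and we set
\[
\lambda_*=\kappa s_*,\qquad R=K-\kappa\ \text{ on }\X\times\Y .
\]
Then \eqref{eq:schr} reads
\begin{equation}\label{eq:split}
\frac1{f_*(u)}=\lambda_*+\sum_v R(u,v)m(v)f_*(v).
\end{equation}

\begin{lemma}\label{lem:s}
We have $1\le s_*\le\kappa^{-1/2}$. If $\sum_{j\in\Y}K(i,j)\le1$ for all $i\in\X$, then also $s_*\ge\sum_j\sqrt{\nu(j)}$.
\end{lemma}
The proof is given in Section~\ref{pf:damped}.

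\paragraph{The dynamic problem.}
Let $\mathbb P(x)=\mu_0(x_0)\prod_{t<T}P(x_t,x_{t+1})$ on $\chi^{T+1}$, where $P\ge\omega/N$. The dynamic bridge $\mathbb Q^*$ minimises $\operatorname{KL}(\cdot\,\|\,\mathbb P)$ among path laws with marginals $\mu_0,\mu_T$. Take for $\X,\Y$ copies of their supports, and let $(\mu,\nu)=(\mu_0,\mu_T)$, $K=P^T$ and $\kappa=\omega/N$. If $\mathbb P_{a,b}$ denotes the reference law conditioned on $X_0=a$ and $X_T=b$, then \cite{Leo,LN}
\begin{equation}\label{eq:dyn}
\mathbb Q^*(x)=Q^*(x_0,x_T)\,\mathbb P_{x_0,x_T}(x)
=\mathbb P(x)\,f_*(x_0)\,\mu_T(x_T)f_*(x_T),
\end{equation}
where $x_0$ is regarded as an element of $\X$ and $x_T$ as an element of $\Y$.

\begin{assumption}[Access]\label{ass}
The following unitaries are available, together with their adjoints and controlled versions.
\begin{itemize}
\item[\textbf{(i)}] \emph{Samplers.} $U_\mu\ket0=\sum_i\sqrt{\mu(i)}\ket i\ket{\star_i}$, and likewise $U_\nu$.
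\item[\textbf{(ii)}] \emph{A coin of bias $K$.}
\[
U_K\ket{i,j}\ket0=\ket{i,j}\Big(\sqrt{K(i,j)}\,\ket1\ket{\pi_{i,j}}+\sqrt{1-K(i,j)}\,\ket0\ket{\star_{i,j}}\Big).
\]
\end{itemize}
The vectors $\ket{\star_i}$, $\ket{\star_{i,j}}$ and $\ket{\pi_{i,j}}$ are arbitrary unit vectors. The outcome $\zeta$ of measuring $\ket{\pi_{i,j}}$ is called the \emph{record}, and its law is denoted by $\pi_{i,j}$.
\end{assumption}

A \emph{query} is a call to one of these unitaries. All costs are expected costs, and we allow exact controlled rotations.

Each of the two kinds of access in \cite{LN} supplies a coin. One query to the entries of $P^T$, followed by a rotation, implements $U_K$. Alternatively, suppose that we have the coherent transition
\[
U_P\ket i\ket0=\ket i\sum_j\sqrt{P(i,j)}\ket j .
\]
We simulate $T$ steps from $i$ and set the coin to $1$ if the path ends at $j$. This takes $T$ calls to $U_P$, and the record is a path with law $\mathbb P_{i,j}$.

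Any reversible implementation of a classical sampler satisfies (i). If the marginals are given only through their entries, we read them once into the coherently accessible memory assumed in \cite{LN}. This takes time $\widetilde O(N)$ and no kernel queries.

\section{Damped Sinkhorn iteration as a linear system}\label{sec:damped}
In this section we assume only $0\le K\le1$, unless stated otherwise. For $\lambda>0$, consider the damped equation
\begin{equation}\label{eq:damped}
\frac1{f(u)}=\lambda+\sum_v w(u,v)f(v),\qquad u\in V,
\end{equation}
and its Sinkhorn iterates
\begin{equation}\label{eq:iter}
f^{(-1)}_\lambda=0,\qquad
\frac1{f^{(d)}_\lambda(u)}=\lambda+\sum_v w(u,v)f^{(d-1)}_\lambda(v),\quad d\ge0 .
\end{equation}
The first result bounds the bias caused by the damping, uniformly in the marginals.

\begin{proposition}\label{prop:bias}
\begin{itemize}
\item[\textbf{(i)}] Equation \eqref{eq:damped} has a unique positive solution $f_\lambda$, which is smooth in $\lambda$. The means $\langle\mu,f_\lambda\rangle$ and $\langle\nu,f_\lambda\rangle$ have a common value $s(\lambda)$, and $s'\le0$.
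\item[\textbf{(ii)}] If $K\ge\kappa$, then $\|Q[f_\lambda]-Q^*\|_1\le\lambda/\sqrt\kappa$.
\end{itemize}
\end{proposition}

\paragraph{The tree of words.}
Fix a root $u\in V$ and a depth $D\ge0$. A \emph{word} of depth $d\le D$ is a sequence $\mathbf u=(u_0,\dots,u_d)$ with $u_0=u$ that alternates between $\X$ and $\Y$. On the Hilbert space having these words as an orthonormal basis, define
\[
S\ket{\mathbf u}=\sum_v\sqrt{w(u_d,v)}\,\ket{\mathbf uv}\quad(d<D),
\qquad S\ket{\mathbf u}=0\quad(d=D),
\]
and
\begin{equation}\label{eq:M}
M_\lambda=\lambda I-S+S^* .
\end{equation}

\begin{proposition}\label{prop:linear}
For $0<\lambda\le1$, the singular values of $M_\lambda$ lie in $[\lambda,3]$. The vector $\psi=M_\lambda^{-1}\ket u$ satisfies
\begin{equation}\label{eq:ward}
\lambda\|\psi\|^2=\psi(u)=f^{(D)}_\lambda(u).
\end{equation}
Measuring $\psi/\|\psi\|$ gives a word with $d\ge1$ and $u_1=v$ with probability
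\begin{equation}\label{eq:first}
f^{(D)}_\lambda(u)\,w(u,v)\,f^{(D-1)}_\lambda(v).
\end{equation}
\end{proposition}

If the root is drawn from $\mu$, the pair $(u_0,u_1)$ therefore has the sub-probability law
\[
Q^{(D)}(i,j)=\mu(i)f^{(D)}_\lambda(i)\,w(i,j)\,f^{(D-1)}_\lambda(j).
\]
The bound on the singular values does not involve $D$. Further iterations will thus cost memory and gates, but no queries. The next lemma says how many are needed.

\begin{lemma}\label{lem:depth}
Let $0<\lambda\le1$ and $B=\log(2/\lambda^2)$. Then $f_\lambda$ and all $f^{(d)}_\lambda$ with $d\ge0$ take values in $[\lambda/2,1/\lambda]$, and the following hold.
\begin{itemize}
\item[\textbf{(i)}] $\|Q^{(2n+1)}-Q[f_\lambda]\|_1\le2B/\sqrt n$ for every $n\ge1$.
\item[\textbf{(ii)}] $|f^{(D)}_\lambda(u)-f_\lambda(u)|\le2\lambda^{-2}e^{-\lambda D/5}$ for all $u$ and $D$.
\end{itemize}
\end{lemma}

By \eqref{eq:split}, uniform positivity already acts as a damping of size $\lambda_*$. This makes the potentials analytic across $\lambda=0$, which will allow us to remove the bias by extrapolation.

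\begin{proposition}\label{prop:analytic}
Suppose that $K\ge\kappa$. For every $u\in V$, the function $\lambda\mapsto f_\lambda(u)$ extends holomorphically to the disc $|\lambda|<\lambda_*/10$. The extension has positive real part and equals $f_*(u)$ at $0$.
\end{proposition}
The results of this section are proved in Section~\ref{pf:damped}.

\section{Quantum sampling of the static Schr\"odinger bridge}\label{sec:static}
A unitary \emph{block-encodes} a matrix $A$ if $A$ is its block on the subspace where its ancillas are zero. We use the following solver.

\begin{theorem}[\cite{Costa,Dal}]\label{th:qlss}
Let $U_A$ block-encode a square matrix $A$ with singular values in $[1/\varkappa,1]$, and let $U_b\ket0=\ket b$. For $0<\eta<1$, there is an algorithm that outputs a state within trace distance $\eta$ of $A^{-1}b/\|A^{-1}b\|$. It makes $O(\varkappa\log(2/\eta))$ controlled calls to $U_A$, $U_b$ and their adjoints.
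\end{theorem}
It matters here that the cost does not depend on the unknown norm $\|A^{-1}b\|$. We call a \emph{cell} the registers needed for one call to a sampler and one call to the coin.

\begin{lemma}\label{lem:block}
Under Assumption~\ref{ass}, the words can be encoded as orthonormal states of a depth counter and $D+1$ cells so that the following hold for $0<\lambda\le1$.
\begin{itemize}
\item[\textbf{(i)}] A circuit with $O(1)$ queries block-encodes a matrix that has singular values in $[\lambda/3,1]$ and acts on the encoded words as $M_\lambda/3$.
\item[\textbf{(ii)}] Measuring a superposition of encoded words reveals $d$. If $d\ge1$, it also reveals $u_1$ and a record with conditional law $\pi_{u_0,u_1}$.
\end{itemize}
\end{lemma}

\paragraph{The sampling algorithm.}
Draw $i$ from $\mu$. Apply Theorem~\ref{th:qlss} to $M_\lambda\psi=\ket i$ and measure. Return $i$, the letter $u_1$ and its record. If the measured word has depth zero, return an arbitrary outcome.

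\begin{theorem}[Arbitrary marginals]\label{th:general}
Suppose that Assumption~\ref{ass} holds, and let $0<\eps<1$. With $\lambda=\eps\sqrt\kappa/3$ and a suitable $D=O(\eps^{-2}\log^2(2/(\kappa\eps)))$, the output law is within total variation distance $\eps$ of $Q^*(i,j)\pi_{i,j}(\zeta)$. The number of queries is
\[
O\Big(\frac1{\eps\sqrt\kappa}\log\frac2\eps\Big).
\]
\end{theorem}

For higher precision we keep $\lambda$ of order $\lambda_*$ and treat the output as a proposal, which is then accepted or rejected. Write $Q^*(j\mid a)=Q^*(a,j)/\mu(a)$.

\begin{theorem}[High precision from every initial state]\label{th:precise}
Suppose that Assumption~\ref{ass} holds and that a bound $0<\ell\le\lambda_*$ is known. For every $a\in\X$ and $0<\eps<1$, there is a quantum algorithm whose output law is within total variation distance $\eps$ of $Q^*(j\mid a)\pi_{a,j}(\zeta)$. The number of queries is
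\[
O\Big(\frac1\ell\log^5\frac2\eps\Big).
\]
\end{theorem}
Lemma~\ref{lem:block} and Theorem~\ref{th:general} are proved in Section~\ref{pf:general}, and Theorem~\ref{th:precise} in Section~\ref{pf:precise}.

\begin{remark}[Uniform positivity]\label{rem:ell}
By Lemma~\ref{lem:s}, one may always take $\ell=\kappa$. If $K=P^T$ and $\mu_T\ge\omega/N$, then $s_*\ge\sqrt{\omega N}$, and one may take $\ell=\omega^{3/2}/\sqrt N$. We do not know whether $\widetilde O(\sqrt N)$ queries suffice at high precision for arbitrary marginals. In that case Theorem~\ref{th:precise} gives $O(N\omega^{-1}\log^5(2/\eps))$.
\end{remark}

\begin{remark}[Gates and memory]
Each query is accompanied by a number of gates nearly linear in the size of the $D+1$ cells. Suppose that a cell has $\operatorname{polylog}N$ qubits and that $\omega,\eps$ are fixed. Outside its oracles, the sampler of Theorem~\ref{th:general} then uses $\operatorname{polylog}N$ qubits and $\widetilde O(\sqrt N)$ gates. The sampler of Theorem~\ref{th:precise} uses $D=\widetilde O(1/\ell)$, and hence $\widetilde O(N)$ gates under uniform positivity. These are costs per sample. If more than about $N$ samples are wanted at fixed accuracy, it is cheaper to compute the potentials once.
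\end{remark}

\section{Quantum sampling of the dynamic Schr\"odinger bridge}\label{sec:dynamic}
With the coin built from $U_P$, the record is the trajectory, so no separate conditional sampler is needed. Mixing of the reference chain makes the dependence on $T$ additive.

\begin{theorem}\label{th:dynamic}
Suppose that $P\ge\omega/N$ and that $U_P$ and coherent samplers for $\mu_0,\mu_T$ are available, with their adjoints and controlled versions. Let $0<\eps<1$ and $T_0=\lceil\omega^{-1}\log(4N/(\omega\eps))\rceil$. A trajectory whose law is within total variation distance $\eps$ of $\mathbb Q^*$ can be drawn with the following numbers of calls.
\begin{itemize}
\item[\textbf{(i)}] $O\big(T+T_0\sqrt{N/\omega}\;\eps^{-1}\log(2/\eps)\big)$ for arbitrary marginals.
\item[\textbf{(ii)}] $O\big(T+T_0\sqrt N\,\omega^{-3/2}\log^5(2/\eps)\big)$ if $\mu_T\ge\omega/N$. This bound also holds for $\mathbb Q^*(\,\cdot\mid X_0=a)$, for every $a$ in the support of $\mu_0$.
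\end{itemize}
\end{theorem}
The proof is given in Section~\ref{pf:dynamic}.

\begin{remark}[Other kernels]
For a running cost $g:\chi\to[0,\Delta_g]$ as in \cite{LN}, kill the simulated path at each time $t<T$ with probability $1-e^{-g(X_t)}$. This gives a coin whose record is the weighted Markov bridge, and Theorem~\ref{th:general} applies with $\kappa=e^{-T\Delta_g}\omega/N$. For entropic optimal transport with costs in $[0,C]$ and regularisation $\tau$, it gives $O(e^{C/(2\tau)}\eps^{-1}\log(2/\eps))$ queries.
\end{remark}

\section{Lower bounds}\label{sec:lower}
In this section the marginals are fixed, known to the algorithm and bounded below by $\omega/N$. An algorithm must be correct for every kernel $P\ge\omega/N$ and every implementation of its oracle.

\begin{proposition}\label{prop:lower}
Sampling $\mathbb Q^*$ to total variation error $1/20$ requires
\begin{itemize}
\item[\textbf{(i)}] $\Omega(\sqrt N)$ quantum queries to the entries of $P$, for $T=1$, $\omega=1/2$ and uniform marginals;
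\item[\textbf{(ii)}] $\Omega(\sqrt{N/\omega})$ calls to $U_P$ and $U_P^*$, for all $T\ge2$, $N\ge5$, $\omega\le1/2$ and suitable marginals.
\end{itemize}
\end{proposition}

\begin{theorem}[A more than quadratic speedup]\label{th:classical}
Let $T=1$ and $\omega=1/4$. There is a constant $\gamma>0$ such that, for every large $N$, there are marginals and a state $a$ with the following property. Every randomised algorithm that samples $Q^*(\,\cdot\mid a)$ to total variation error $1/10$ makes at least $N^{1+\gamma}$ queries to the entries of $P$ on some input.
\end{theorem}
Theorem~\ref{th:precise} solves the same task with $O(\sqrt N)$ entry queries. The constant $\gamma$ that we obtain is very small. We do not claim the separation for a random initial state, or when a classical simulator of $P$ is supplied. The proofs are given in Sections~\ref{pf:dynamic} and~\ref{pf:classical}.

\section{Proofs of Sections \ref{sec:model} and \ref{sec:damped}}\label{pf:damped}
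\begin{proof}[Proof of Lemma~\ref{lem:s}]
The total mass of $Q[f_*]$ is one, and it lies between $\kappa s_*^2$ and $s_*^2$. For the second claim, \eqref{eq:schr} gives
\[
\sum_{j\in\Y}\frac1{f_*(j)}=\sum_{i\in\X}\mu(i)f_*(i)\sum_{j\in\Y}K(i,j)\le s_* .
\]
By Cauchy--Schwarz, $\big(\sum_j\sqrt{\nu(j)}\big)^2\le\langle\nu,f_*\rangle\sum_j1/f_*(j)\le s_*^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
(i) Consider
\begin{equation}\label{eq:F}
F(f)=\sum_{i,j}Q[f](i,j)+\sum_v m(v)\big(\lambda f(v)-\log f(v)\big).
\end{equation}
As a function of $\log f$, it is coercive and has a positive definite Hessian. Its partial derivatives are
\begin{equation}\label{eq:grad}
m(u)\Big(f(u)\Big(\lambda+\sum_v w(u,v)f(v)\Big)-1\Big).
\end{equation}
Hence its minimiser is the unique positive solution of \eqref{eq:damped}. It is smooth in $\lambda$ by the implicit function theorem.

Write $f=f_\lambda$ and $Q=Q[f_\lambda]$. Equation \eqref{eq:damped} says that
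\begin{equation}\label{eq:rows}
\sum_jQ(i,j)+\lambda\mu(i)f(i)=\mu(i),
\end{equation}
and likewise for columns. Summing shows that the two means of $f$ agree and that $Q$ has mass $1-\lambda s\le1$. Let $\xi=\partial_\lambda\log f_\lambda$. Differentiating \eqref{eq:rows} gives
\[
\sum_jQ(i,j)(\xi_i+\xi_j)+\lambda\mu(i)f(i)\xi_i=-\mu(i)f(i).
\]
Multiply by $\xi_i$, sum over $i$, and add the corresponding identity for columns. With $\mathcal E=\sum_{i,j}Q(i,j)(\xi_i+\xi_j)^2$, we obtain
\begin{equation}\label{eq:energy}
\mathcal E+\lambda\sum_v m(v)f(v)\xi_v^2=-2s'.
\end{equation}
In particular $s'\le0$.

(ii) The weights $\mu(i)\nu(j)f(i)f(j)$ have total mass $s^2$ and are at most $Q(i,j)/\kappa$. Differentiating their total mass and applying Cauchy--Schwarz gives
\[
2s|s'|=\Big|\sum_{i,j}\mu(i)\nu(j)f(i)f(j)(\xi_i+\xi_j)\Big|\le s\sqrt{\mathcal E/\kappa}.
\]
Together with \eqref{eq:energy}, this yields $\mathcal E\le\sqrt{\mathcal E/\kappa}$, that is, $\mathcal E\le1/\kappa$. Consequently,
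\begin{equation}\label{eq:speed}
\|\partial_\lambda Q\|_1=\sum_{i,j}Q(i,j)|\xi_i+\xi_j|\le\sqrt{\mathcal E}\le\kappa^{-1/2}.
\end{equation}
We also have $\kappa s^2\le1$ and $1/(\lambda+s)\le f(v)\le s/m(v)$. Thus $f_\lambda$ stays in a compact subset of $(0,\infty)^V$ as $\lambda\downarrow0$. Every limit point solves \eqref{eq:schr}, so $Q[f_\lambda]\to Q^*$. Integrating \eqref{eq:speed} proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Distinct words have orthogonal images under $S$, each of norm at most one. Hence $\|S\|\le1$ and $\|M_\lambda\|\le3$. Since $S^*-S$ is anti-Hermitian,
\begin{equation}\label{eq:coercive}
\operatorname{Re}\langle\phi,M_\lambda\phi\rangle=\lambda\|\phi\|^2\qquad\text{for every }\phi,
\end{equation}
and so $\|M_\lambda\phi\|\ge\lambda\|\phi\|$. Dropping the subscript $\lambda$, we claim that
\begin{equation}\label{eq:psi}
\psi(u_0,\dots,u_d)=f^{(D)}(u_0)\prod_{t=1}^d\sqrt{w(u_{t-1},u_t)}\;f^{(D-t)}(u_t).
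\end{equation}
Indeed, for this vector, \eqref{eq:iter} gives
\[
\big((\lambda I+S^*)\psi\big)(\mathbf u)
=\psi(\mathbf u)\Big(\lambda+\sum_v w(u_d,v)f^{(D-d-1)}(v)\Big)
=\frac{\psi(\mathbf u)}{f^{(D-d)}(u_d)} .
\]
For $d=0$ the right-hand side is $1$, while $(S\psi)(\mathbf u)=0$. For $d\ge1$ it is $\sqrt{w(u_{d-1},u_d)}\,\psi(u_0,\dots,u_{d-1})=(S\psi)(\mathbf u)$. This proves the claim. Taking $\phi=\psi$ in \eqref{eq:coercive} gives \eqref{eq:ward}, which is the usual Ward identity.

By \eqref{eq:psi}, the part of $\psi$ on words with $u_1=v$ is $f^{(D)}(u)\sqrt{w(u,v)}$ times the solution with root $v$ and depth $D-1$. By \eqref{eq:ward}, its squared norm is $f^{(D)}(u)^2w(u,v)f^{(D-1)}(v)/\lambda$. Dividing by $\|\psi\|^2=f^{(D)}(u)/\lambda$ gives \eqref{eq:first}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:depth}]
The upper bound $1/\lambda$ is immediate, and it implies the lower bound $1/(\lambda+1/\lambda)\ge\lambda/2$.

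(i) We adapt the usual convexity argument for Sinkhorn's algorithm; see \cite{DGK}. Let $x_k$ be the restriction of $f^{(2k+1)}$ to $\X$, and $y_k$ that of $f^{(2k)}$ to $\Y$. By \eqref{eq:grad}, $x_k$ minimises $F(\cdot,y_k)$ and $y_{k+1}$ minimises $F(x_k,\cdot)$. The iteration reverses order and $f^{(2)}\le f^{(0)}$, so $x_k$ increases with $k$.

At $(x_k,y_{k+1})$ the gradient \eqref{eq:grad} vanishes on $\Y$. At $i\in\X$ it has absolute value
\[
\mu(i)\Big(1-\frac{x_k(i)}{x_{k+1}(i)}\Big)\le\mu(i)\log\frac{x_{k+1}(i)}{x_k(i)} .
\]
In logarithmic variables, every iterate is within $B$ of the minimiser in each coordinate. Convexity therefore gives, for $0\le k<n$,
\[
F(x_n,y_n)-F(f_\lambda)\le F(x_k,y_{k+1})-F(f_\lambda)\le B\,\langle\mu,\log(x_{k+1}/x_k)\rangle .
\]
The right-hand sides sum to at most $B^2$. Hence $F(x_n,y_n)-F(f_\lambda)\le B^2/n$.

Let $\Phi(t)=t-1-\log t$, and note that $\Phi(t)\ge(\sqrt t-1)^2$. Using \eqref{eq:rows} and its analogue for columns, we have, for every positive $f$,
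\[
F(f)-F(f_\lambda)=\sum_{i,j}Q[f_\lambda](i,j)\,\Phi\Big(\frac{f(i)f(j)}{f_\lambda(i)f_\lambda(j)}\Big)
+\lambda\sum_v m(v)f_\lambda(v)\,\Phi\Big(\frac{f(v)}{f_\lambda(v)}\Big).
\]
Taking $f=(x_n,y_n)$ shows that $\sum\big(\sqrt{Q^{(2n+1)}}-\sqrt{Q[f_\lambda]}\big)^2\le B^2/n$. Both matrices have mass at most one, so Cauchy--Schwarz gives (i).

(ii) We use the Combes--Thomas argument \cite{CT}. Put $t=\lambda/5$, and let $E$ multiply words of depth $d$ by $e^{td}$. The Hermitian part of $EM_\lambda E^{-1}$ is
\[
\lambda I-\sinh(t)(S+S^*)\succeq\tfrac\lambda2 I .
\]
Since $E\ket u=\ket u$, it follows that $\|E\psi\|\le2/\lambda$. Thus the part $\psi_D$ of $\psi$ at depth $D$ has norm at most $2e^{-tD}/\lambda$.

Let primes refer to a depth $D'>D$, and extend $\psi$ by zero. Then $M'_\lambda\psi=\ket u-S'\psi_D$, so $\|\psi'-\psi\|\le2\lambda^{-2}e^{-tD}$. By \eqref{eq:ward}, the same bound holds for $|f^{(D')}(u)-f^{(D)}(u)|$. The iterates therefore converge. Their limit is positive and solves \eqref{eq:damped}, so it is $f_\lambda$. Letting $D'\to\infty$ proves (ii).
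\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:analytic}]
Run \eqref{eq:iter} with the kernel $R$ and a complex damping $z$ with $\operatorname{Re}z>0$. By induction, the iterates are holomorphic in $z$, have positive real part and are bounded by $1/\operatorname{Re}z$. They converge for $z\in(0,1]$ by Lemma~\ref{lem:depth}(ii). By Vitali's theorem, they converge on the whole half-plane to a holomorphic function $h_z$ with $\operatorname{Re}h_z\ge0$ and
\[
h_z(u)\Big(z+\sum_v R(u,v)m(v)h_z(v)\Big)=1 .
\]
This equation implies $\operatorname{Re}h_z>0$. For real $z$, the function $h_z$ is the positive solution given by Proposition~\ref{prop:bias}(i) for the kernel $R$.

Put $G(z)=\langle\mu,h_z\rangle=\langle\nu,h_z\rangle$. By \eqref{eq:split}, $h_{\lambda_*}=f_*$ and $\kappa G(\lambda_*)=\lambda_*$. If $z,\lambda>0$ satisfy
\begin{equation}\label{eq:scalar}
z-\kappa G(z)=\lambda,
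\end{equation}
then $h_z$ solves \eqref{eq:damped} for $K=R+\kappa$, so $f_\lambda=h_z$. It remains to solve this scalar equation for $z$.

Write $z=\lambda_*(1+\tau)$ and expand
\[
\kappa G(z)/\lambda_*=1+\sum_{k\ge1}a_k\tau^k,\qquad|\tau|<1 .
\]
This function has positive real part, so $|a_k|\le2$ by Carath\'eodory's inequality. The $a_k$ are real, and $a_1\le0$ by Proposition~\ref{prop:bias}(i). Equation \eqref{eq:scalar} becomes
\[
(1-a_1)\tau=\lambda/\lambda_*+\sum_{k\ge2}a_k\tau^k .
\]
On $|\tau|=1/5$, the left-hand side has modulus at least $1/5$, and the series has modulus at most $1/10$. For $|\lambda|<\lambda_*/10$, Rouch\'e's theorem gives exactly one root $\tau(\lambda)$ in $|\tau|<1/5$. The root is simple, and hence holomorphic in $\lambda$. By uniqueness, it is real for real $\lambda$, and $\tau(0)=0$. The required extension is $\lambda\mapsto h_{\lambda_*(1+\tau(\lambda))}(u)$.
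\end{proof}

\section{Proofs of Lemma \ref{lem:block} and Theorem \ref{th:general}}\label{pf:general}
\begin{proof}[Proof of Lemma~\ref{lem:block}]
Each cell has a register holding its letter, and the letter of cell $0$ is the root. Let $W_d$ be the following unitary. It copies the letter $u$ of cell $d$ into a spare register of cell $d+1$. It then runs, in cell $d+1$, the sampler for the opposite side, which produces the letter $v$ of that cell. Finally, it runs the coin on the pair formed by $v$ and the copy of $u$. The sides are determined by the parity of $d$.

The unitary $W_d$ uses cell $d$ only as a control. It maps an empty cell $d+1$ to a vector whose component with coin value $1$ is
\[
\sum_v\sqrt{w(u,v)}\,\ket{e_{u,v}}.
\]
Here $\ket{e_{u,v}}$ is the tensor product of $\ket{u,v,1}$, $\ket{\star_v}$ and the record state of the pair. Encode the word $(u_0,\dots,u_d)$ as
\[
\ket d\,\ket{u_0}\,\ket{e_{u_0,u_1}}\cdots\ket{e_{u_{d-1},u_d}}\,\ket0\cdots\ket0 .
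\]
These states are orthonormal. Given $d\ge1$ and $u_1$, the record state in cell $1$ is a tensor factor, which proves (ii).

Let $\Pi^0_d$ project cell $d$ onto its empty state, and let $\Pi^1_d$ project its coin onto the value $1$. Define
\[
\widehat S=\sum_{d<D}\ket{d+1}\langle d|\otimes\Pi^1_{d+1}W_d\,\Pi^0_{d+1}.
\]
On encoded words, $\widehat S$ acts as $S$. Its adjoint annihilates the root. On any other word it lowers $d$ and replaces the last cell $\ket{e_{u_{d-1},u_d}}$ by $\sqrt{w(u_{d-1},u_d)}\ket0$. It therefore acts as $S^*$.

To block-encode $\widehat S$, swap cells $d$ and $d+1$ into a fixed work area, controlled on $d$. Flip one ancilla if $d=D$, and a second if cell $d+1$ is not empty. Apply $W_d$, and flip a third ancilla if the coin is not $1$. Then swap the cells back and increment the counter cyclically. This uses three controlled queries and $O(D)$ controlled swaps of cells.

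A linear combination of the block-encodings of $\lambda I$, $-\widehat S$ and $\widehat S^*$, with equal weights, block-encodes $(\lambda I-\widehat S+\widehat S^*)/3$. The argument in \eqref{eq:coercive} applies on the whole register space and bounds the singular values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Take $D=2n+1$ with $n=\lceil36B^2/\eps^2\rceil$. Proposition~\ref{prop:bias}(ii) and Lemma~\ref{lem:depth}(i) give
\[
\|Q^{(D)}-Q^*\|_1\le\eps/3+\eps/3 .
\]
Suppose first that the solver is exact. By Proposition~\ref{prop:linear} and Lemma~\ref{lem:block}, the output law is pointwise at least $Q^{(D)}(i,j)\pi_{i,j}(\zeta)$. Its total variation distance from the target is therefore at most $\sum(Q^*-Q^{(D)})_+\le2\eps/3$.

We apply Theorem~\ref{th:qlss} with $\varkappa=3/\lambda$ and $\eta=\eps/3$. This adds at most $\eps/3$ to the error and uses $O(\lambda^{-1}\log(2/\eps))$ queries.
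\end{proof}

\section{Proof of Theorem \ref{th:precise}}\label{pf:precise}
\begin{proof}
Let $C$ be a large absolute integer, and set
\[
n=\lceil C\log(2/\eps)\rceil,\qquad L=Cn^2,\qquad\bar\lambda=\ell/100,\qquad
\lambda_k=\bar\lambda k^2/n^2\quad(1\le k\le n).
\]
All these dampings are at most one, by Lemma~\ref{lem:s}. We first describe an ideal algorithm, in which the solver is exact and outcome probabilities are replaced by their limits as $D\to\infty$. The last step accounts for both approximations.

\paragraph{Extrapolation to zero damping.}
Fix $u\in V$, and put $\varphi(\lambda)=f_\lambda(u)/f_*(u)$ and $r=\ell/10$. By Proposition~\ref{prop:analytic} and Carath\'eodory's inequality, $\varphi(\lambda)=1+\sum_{p\ge1}b_p(\lambda/r)^p$ with $|b_p|\le2$. Since $\bar\lambda=r/10$, on $[0,\bar\lambda]$ we have
\begin{equation}\label{eq:harnack}
\frac79\le\varphi\le\frac{11}9,\qquad
\frac1{n!}\Big|\frac{\mathrm d^n\varphi}{\mathrm d\lambda^n}\Big|\le2r^{-n}\Big(\frac{10}9\Big)^{n+1}.
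\end{equation}
The Lagrange weights for evaluation at $0$ from the nodes $\lambda_k$ are
\[
c_k=\prod_{l\ne k}\frac{l^2}{l^2-k^2}=(-1)^{k-1}\frac{2\,(n!)^2}{(n-k)!\,(n+k)!},
\]
so $|c_k|\le2$. The interpolation remainder formula and \eqref{eq:harnack} give
\[
\Big|\varphi(0)-\sum_kc_k\varphi(\lambda_k)\Big|\le\frac{20}9\,9^{-n}.
\]
For $j\in\Y$, define $\rho(j)=f_*(j)/f_{\bar\lambda}(j)$ and $\rho_k(j)=f_{\lambda_k}(j)/f_{\bar\lambda}(j)$. Dividing by $\varphi(\bar\lambda)$, we obtain
\begin{equation}\label{eq:extrap}
\Big|\rho(j)-\sum_kc_k\rho_k(j)\Big|\le3\cdot9^{-n},\qquad
\frac9{11}\le\rho(j)\le\frac97,\qquad\rho_k(j)\le\frac{11}7 .
\end{equation}

\paragraph{An acceptance test.}
Consider the block-diagonal system with matrix $M_{\lambda_k}\oplus M_{\bar\lambda}$, root $j$, and right-hand side proportional to
\[
\sqrt{\lambda_k}\,\ket j\oplus\sqrt{\bar\lambda}\,\ket j .
\]
It is block-encoded as in Lemma~\ref{lem:block}, with one more qubit, and $\varkappa=3/\lambda_k$. By \eqref{eq:ward}, the squared norms of the two blocks of its solution are in the ratio $\rho_k(j):1$.

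Solve the system and measure the block index repeatedly, until the second block appears. The number of preceding outcomes is geometric with mean $\rho_k(j)$. Let $Z_k$ be the average of $L$ independent such counts, and put $Z=\sum_kc_kZ_k$. The test accepts $j$ with probability $\frac12\min\{2,\max\{0,Z\}\}$.

By \eqref{eq:extrap}, $\mathbb EZ\in[1/2,3/2]$. The variable $Z$ is a sum of $nL$ independent geometric variables with bounded means and with weights at most $2/L$ in absolute value. Bernstein's inequality gives an absolute constant $c'>0$ such that, for $t\ge1/2$,
\[
\Pr(|Z-\mathbb EZ|>t)\le2\exp\big(-c'\min\{Lt^2/n,\,Lt\}\big)\le2e^{-c'Cnt/2}.
\]
Clipping $Z$ to $[0,2]$ changes its mean by at most the integral of this bound over $t\ge1/2$. For large $C$ the integral is at most $9^{-n}$. The acceptance probability is therefore $\frac12\rho(j)(1+O(9^{-n}))$, uniformly in $j$.

\paragraph{Rejection sampling.}
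In each round, solve $M_{\bar\lambda}\psi=\ket a$ and measure. Reject if the word has depth zero. Otherwise apply the test to $j=u_1$, and return $j$ with its record if the test accepts. By \eqref{eq:first}, a round returns $(j,\zeta)$ with probability
\[
f_{\bar\lambda}(a)w(a,j)f_{\bar\lambda}(j)\,\pi_{a,j}(\zeta)\,\frac{\rho(j)}2\big(1+O(9^{-n})\big),
\]
which equals
\[
\frac{f_{\bar\lambda}(a)}{2f_*(a)}\;Q^*(j\mid a)\,\pi_{a,j}(\zeta)\big(1+O(9^{-n})\big).
\]
The first factor does not depend on $(j,\zeta)$, and it is at least $7/18$ by \eqref{eq:harnack}. Thus the expected number of rounds is $O(1)$, and the output law is within $O(9^{-n})\le\eps/2$ of the target.

\paragraph{Resource accounting.}
The ideal algorithm makes $O(nL)=O(n^3)$ solver calls in expectation. Let $\eta$ be a small constant multiple of $\eps/n^3$. By Lemma~\ref{lem:depth}, the relative error of $f^{(D)}_\lambda$ is at most $4\lambda^{-3}e^{-\lambda D/5}$. We may therefore choose
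\[
D=O\big(\lambda_1^{-1}\log(2/(\lambda_1\eta))\big)
\]
and solver accuracy $\eta/2$ so that the outcome law of every call is within $\eta$ of the ideal one.

Couple the real and ideal executions until their first disagreement. They disagree with probability $O(\eta n^3)\le\eps/2$. In the real execution, each count still stops with probability at least $1/3$ per call, and each round accepts with probability at least $1/4$. By Theorem~\ref{th:qlss}, the expected number of queries is
\[
O\Big(L\sum_{k=1}^n\frac1{\lambda_k}\log\frac2\eta\Big)=O\Big(n^2\cdot\frac{n^2}\ell\cdot n\Big)=O\Big(\frac1\ell\log^5\frac2\eps\Big).\qedhere
\]
\end{proof}

\section{Proofs of Theorem \ref{th:dynamic} and Proposition \ref{prop:lower}}\label{pf:dynamic}
\begin{proof}[Proof of Theorem~\ref{th:dynamic}]
If $T\le T_0$, the coin costs at most $T_0$ calls to $U_P$. The claims then follow from \eqref{eq:dyn}, Theorems~\ref{th:general} and~\ref{th:precise}, and Remark~\ref{rem:ell}.

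Let $T>T_0$. Draw $X_0\sim\mu_0$, run the reference chain for $T-T_0$ steps, and draw $X_T\sim\mu_T$ independently. Join $X_{T-T_0}$ to $X_T$ by a reference Markov bridge. The conditioning event has probability at least $\kappa=\omega/N$. Amplitude amplification \cite[Theorem~3]{BHMT} therefore samples this bridge exactly with $O(T_0/\sqrt\kappa)$ calls in expectation. The output law is
\[
\widetilde{\mathbb Q}(x)=\frac{\mathbb P(x)\,\mu_T(x_T)}{P^{T_0}(x_{T-T_0},x_T)} .
\]

By Doeblin's coupling, two entries in the same column of $P^{T_0}$ differ by at most $(1-\omega)^{T_0}\le\kappa\eps/4$. Their ratio is thus at most $\alpha=1+\eps/4$. Each entry of $P^T$ is an average of the entries in the same column of $P^{T_0}$. By \eqref{eq:schr}, the values of $f_*$ on $\X$ then also have ratios at most $\alpha$. Consequently,
\[
\frac1{f_*(x_T)}=\sum_i\mu_0(i)f_*(i)P^T(i,x_T)\ge\alpha^{-2}f_*(x_0)\,P^{T_0}(x_{T-T_0},x_T).
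\]
By \eqref{eq:dyn}, $\widetilde{\mathbb Q}\ge\alpha^{-2}\mathbb Q^*$ pointwise, so the error is at most $1-\alpha^{-2}\le\eps$. Both laws have initial marginal $\mu_0$, so the bound persists after conditioning on $X_0=a$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Stopping an algorithm after $200$ times its expected cost adds at most $1/200$ to its error. We may therefore count queries in the worst case.

(i) For an unknown $u\in\mathbb Z_N$, let $P(i,j)=\frac1{2N}+\frac12\mathbf 1_{\{j-i=u\}}$. This matrix is doubly stochastic, so the bridge is the reference law. A sample satisfies $X_1-X_0=u$ with probability at least $2/5$. An entry query can be simulated by $O(1)$ queries to the indicator of $u$, and the lower bound for unstructured search \cite{BBBV} applies.

(ii) Let $\mu_0$ be uniform and $\mu_T=\frac12(\mu_0+\delta_N)$. Choose $\sigma:\chi\to\{-1,0,1\}$ with sum zero, which vanishes at $N$ and at no more than one other state. Set $P^\pm(i,N)=\kappa(2\pm\sigma(i))$, and spread the rest of each row uniformly over the other states. Then $P^\pm\ge\kappa$.

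Given $X_0$, the reference law of $X_{T-1}$ is constant on $\{1,\dots,N-1\}$ and gives $N$ mass at most $3\kappa\le3/10$. Under this law, $\sigma$ has mean zero and $\sigma^2$ has mean at least $1/2$. Conditioning on $X_T=N$ reweights it by $1\pm\sigma/2$. Hence $\sigma(X_{T-1})\mathbf 1_{\{X_T=N\}}$ has mean at least $1/8$ under one bridge and at most $-1/8$ under the other. The two bridges are thus at total variation distance at least $1/8$, and the two output laws at distance at least $1/100$.

Corresponding rows of $P^+$ and $P^-$ are within $4\kappa$ in $\ell_1$, so their coherent encodings are within $2\sqrt\kappa$. Rotating one encoding into the other, controlled on the row, gives oracles with $\|U_{P^+}-U_{P^-}\|\le2\sqrt\kappa$. After $q$ calls, the final states are within $2q\sqrt\kappa$ of each other. Hence $q=\Omega(\kappa^{-1/2})$.
\end{proof}

\section{Proof of Theorem \ref{th:classical}}\label{pf:classical}
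Write $\mathsf R$ for randomised query complexity with error $1/3$. We use the following composition theorem.

\begin{theorem}[Gavinsky, Lee, Santha and Sanyal \cite{GLSS}]\label{th:glss}
There is an absolute constant $c_0>0$ such that $\mathsf R(F\circ H)\ge c_0\,\mathsf R(F)\sqrt{\mathsf R(H)}$ for all partial Boolean functions $F$ and $H$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:classical}]
We construct a hard Boolean function and show that one step of a bridge reveals its value.

\paragraph{A hard function.}
In a complete binary NAND tree, call a vertex a \emph{fault} if its children have different values. Let $H$ be the value of the tree of even depth $d$, restricted to inputs with at most one fault on each path from the root to a leaf. This function and the distribution below come from \cite{ZKH}. We include a proof of the weak bound that we need,
\begin{equation}\label{eq:haar}
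\mathsf R(H)\ge\log_2(d/6).
\end{equation}
Choose a height $h$ uniformly in $\{1,\dots,d\}$. Make every vertex at height $h$ a fault, with independent uniform orientations, and make no other vertex a fault. The value of the root alternates with $h$.

A deterministic algorithm with $q$ queries mentions fewer than $2^q$ leaves in its entire decision tree. The lowest common ancestors of pairs of these leaves have fewer than $2^q$ distinct heights. Suppose that neither $h$ nor $h+1$ is among them. For either fault height, the mentioned leaves that share an ancestor at height $h$ carry the same bit, and different groups carry independent fair bits. The two heights are then indistinguishable. Pairing the heights as $(1,2),(3,4),\dots$ bounds the success probability by $1/2+2^q/d$, which proves \eqref{eq:haar}.

Fix $d$ so large that $c_0\sqrt{\mathsf R(H)}\ge32$. By Theorem~\ref{th:glss}, the $k$-fold composition $H_k$ satisfies
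\begin{equation}\label{eq:32}
\mathsf R(H_k)\ge32^k .
\end{equation}
Its inputs are NAND trees of depth $dk$ with at most $k$ faults on each path.

\paragraph{The bridge.}
Let $c=6d$, and let $k$ be the largest integer with $c(2c)^{dk}\le N^{1/4}$. Set
\[
\kappa=\frac1{4N},\qquad n=\Big\lfloor\frac N{8\cdot10^6c^2\,16^k}\Big\rfloor,\qquad\theta=\frac1{8n}.
\]
Then $k=\Theta(\log N)$ and $n=\Omega(N^{3/4})$. Form a $2c$-ary tree $\mathcal T$ from the binary tree by recursively replacing each child with $c$ identical copies. It has fewer than $n$ vertices. Let $a$ be its root.

The vertices at even depth, which include $a$ and the leaves, are rows of mass $\theta$. The other rows share the remaining mass equally. The vertices at odd depth are columns of mass $\theta$. There are further columns $(p,0)$ and $(p,1)$ for $1\le p\le n$, and two columns $b$ and $\partial$. Each $(p,1)$ has mass $\theta$. Every remaining column except $b$ has mass $\kappa$, and $b$ receives the rest, which is at least $1/2$. All masses are at least $\kappa$.

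We put $P=\kappa+R$, where the nonzero entries of $R$ are as follows.
\begin{itemize}
\item $R=1/(8c)$ on each edge of $\mathcal T$, and $R(a,b)=\sqrt{\theta/N}$.
\item Each leaf $u$ of $\mathcal T$ draws $c$ independent uniform \emph{positions} $p\in\{1,\dots,n\}$. For each of them we add $1/(8c)$ to $R(u,(p,z_u))$, where $z_u$ is the input bit at $u$.
\item $R(i,\partial)$ completes row $i$ to sum $3/4$. It does not depend on the bits or on the positions.
\end{itemize}
Thus $P$ is always stochastic, and $P\ge\kappa$. At most $N^{1/4}$ positions are drawn, so they are distinct with probability $1-o(1)$. We assume this in the next two steps, and we regard the columns attached to a leaf as its children.

\paragraph{The potentials evaluate the tree.}
Let $J(u,v)=m(u)m(v)R(u,v)f_*(u)f_*(v)$, so that $J\le Q^*$ on $\X\times\Y$. Put
\[
\phi=\tfrac12\sqrt\theta\,f_*,\qquad\delta=2\lambda_*/\sqrt\theta,\qquad A_0=1000\cdot4^k .
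\]
Lemma~\ref{lem:s} gives $1/(8\sqrt N)\le\lambda_*\le1/(2\sqrt N)$. Hence $\delta\le\sqrt{8n/N}\le1/(cA_0)$. Equation \eqref{eq:split} becomes
\begin{equation}\label{eq:balance}
\delta\phi(u)+\sum_v\frac{J(u,v)}{m(u)}=1 .
\end{equation}
An edge between a parent and a child, both of mass $\theta$, contributes $\phi(u)\phi(v)/(2c)$ to this sum.

Two kinds of terms are small at a tree vertex of mass $\theta$. First, the edges to columns of mass $\kappa$ contribute at most $(c+1)\kappa/\theta\le1/c$ in total. Second, exchanging two copies of a child, together with their descendants, is a symmetry of the problem, and it preserves $f_*$ by uniqueness. The $c$ copies therefore receive equal flows $J$ from their parent, whose mass is $\theta$. So the edge to the parent contributes at most $1/c$.

For an internal vertex $u$ of $\mathcal T$, let $u'$ and $u''$ represent its two classes of children, and set
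\[
Y(u)=\delta+\tfrac12\big(\phi(u')+\phi(u'')\big).
\]
For $u\ne a$, it follows from \eqref{eq:balance} that
\begin{equation}\label{eq:nand}
1-2/c\le\phi(u)Y(u)\le1 .
\end{equation}
In the same way, $\delta\phi\ge1-2/c\ge1/2$ at a leaf with bit $0$ and at an attached column $(p,1)$. At a leaf $u$ with bit $1$, \eqref{eq:balance} gives $\frac12\phi(u)\phi(p,1)\le1$, and so $\phi(u)\le4\delta$.

Say that a vertex has \emph{margin} $A$ if $\phi\ge A$ when its value is $0$, and $\phi\le1/A$ when its value is $1$. The leaves have margin $A_0$. Suppose that the children of $u$ have margin $A\le A_0$. If $u$ has value $0$, both children have value $1$, and $Y(u)\le(1+1/c)/A$. If $u$ has value $1$, then $Y(u)\ge A$, or $Y(u)\ge A/2$ when $u$ is a fault. By \eqref{eq:nand}, a vertex $u\ne a$ therefore has margin $(1-3/c)A$, or half of this when it is a fault.

Each path has at most $k$ faults, and $(1-3/c)^{dk}\ge2^{-k}$. Hence the children of $a$ have margin $4^{-k}A_0=1000$. We conclude that
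\begin{equation}\label{eq:root}
Y(a)\le\frac1{500}\ \text{ if }H_k(z)=0,\qquad Y(a)\ge500\ \text{ if }H_k(z)=1 .
\end{equation}

\paragraph{One sample reveals the value.}
The only edge at $b$ carries flow at most $\theta$, so \eqref{eq:balance} gives $\lambda_*f_*(b)\in[1/2,1]$. Therefore
\[
\frac{J(a,b)}\theta=\beta\phi(a),\qquad\text{where}\quad\beta=\frac{2m(b)f_*(b)}{\sqrt N}\in[1,16].
\]
At the root, \eqref{eq:balance} gives $\phi(a)(Y(a)+\beta)\ge1-\kappa/\theta\ge0.99$. If $H_k(z)=0$, then \eqref{eq:root} yields $Q^*(b\mid a)\ge\beta\phi(a)\ge0.9$. If $H_k(z)=1$, the children of $a$ have total conditional probability at least $\phi(a)(Y(a)-\delta)\ge0.9$, so $Q^*(b\mid a)\le0.1$. Testing whether the sampler returns $b$ thus computes $H_k(z)$ with error at most $0.2+o(1)$.

\paragraph{Counting queries.}
Stop the sampler after $q$ queries, where $q$ is $100$ times its largest expected cost. This adds at most $0.01$ to the error. We simulate it given query access to $z$, drawing the positions ourselves. An input bit is needed only when the sampler queries an entry $(u,(p,\sigma))$ and $p$ is a position of the leaf $u$. We then call $u$ \emph{opened}.

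Given the history, the positions of an unopened leaf are independent and uniform among those not yet probed in its row. While fewer than $n/2$ have been probed, a query opens the leaf with probability at most $2c/n$. At most $2q/n$ leaves are probed $n/2$ times or more. The expected number of bits read is therefore at most $(2c+2)q/n$.

Stopping at twenty times this number adds at most $0.05$ to the error, which stays below $1/3$. Hence $\mathsf R(H_k)=O(q/n)$, and \eqref{eq:32} gives
\[
q=\Omega(32^kn)=\Omega(2^kN).
\]
Since $k=\Theta(\log N)$, this proves the theorem.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AEK} O.~Ajanki, L.~Erd\H{o}s and T.~Kr\"uger. Quadratic vector equations on complex upper half-plane. \emph{Mem. Amer. Math. Soc.} 261, 2019.
\bibitem{vA} J.~van Apeldoorn, S.~Gribling, Y.~Li, H.~Nieuwboer, M.~Walter and R.~de Wolf. Quantum algorithms for matrix scaling and matrix balancing. \emph{ICALP}, 2021. arXiv:2011.12823.
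\bibitem{Aug} B.~Augustino, Y.~Sun, A.~Acharya, S.~Chakrabarti, J.~L.~Kim, S.~H.~Sureshbabu and C.~Che. Faster algorithms for multimarginal optimal transport. arXiv:2608.09513, 2026.
\bibitem{BBBV} C.~Bennett, E.~Bernstein, G.~Brassard and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.} 26, 1997.
\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.} 305, 2002.
\bibitem{CR} E.~Cohen and M.~Roghani. Optimal LCA and sublinear estimation for bipartite matching in $\Delta^{O(1/\eps)}$ queries. arXiv:2611.06024, 2026.
\bibitem{CT} J.~M.~Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34, 1973.
\bibitem{Costa} P.~Costa, D.~An, Y.~Sanders, Y.~Su, R.~Babbush and D.~Berry. Optimal scaling quantum linear-systems solver via discrete adiabatic theorem. \emph{PRX Quantum} 3, 040303, 2022.
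\bibitem{Dal} A.~Dalzell. A shortcut to an optimal quantum linear system solver. arXiv:2406.12086, 2024.
\bibitem{DB} V.~De Bortoli, J.~Thornton, J.~Heng and A.~Doucet. Diffusion Schr\"odinger bridge with applications to score-based generative modeling. \emph{NeurIPS}, 2021.
\bibitem{DGK} P.~Dvurechensky, A.~Gasnikov and A.~Kroshnin. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. \emph{ICML}, 2018.
\bibitem{FGG} E.~Farhi, J.~Goldstone and S.~Gutmann. A quantum algorithm for the Hamiltonian NAND tree. \emph{Theory Comput.} 4, 2008.
\bibitem{GLSS} D.~Gavinsky, T.~Lee, M.~Santha and S.~Sanyal. A composition theorem for randomized query complexity via max-conflict complexity. \emph{ICALP}, 2019.
\bibitem{GN} S.~Gribling and H.~Nieuwboer. Improved quantum lower and upper bounds for matrix scaling. \emph{STACS}, 2022. arXiv:2109.15282.
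\bibitem{KR} T.~Kr\"uger and D.~Renfrew. Singularity degree of structured random matrices. arXiv:2108.08811, 2021.
\bibitem{Leo} C.~L\'eonard. A survey of the Schr\"odinger problem and some of its connections with optimal transport. \emph{Discrete Contin. Dyn. Syst.} 34, 2014.
\bibitem{LO} S.~Leyton and T.~Osborne. A quantum algorithm to solve nonlinear differential equations. arXiv:0812.4423, 2008.
\bibitem{LN} T.~Lollier and E.~Neuman. Quantum-enhanced sampling of Schr\"odinger bridges. arXiv:2609.27103, 2026.
\bibitem{RS} P.~Rigollet and A.~Stromme. On the sample complexity of entropic optimal transport. \emph{Ann. Statist.} 53, 2025.
\bibitem{Sch} E.~Schr\"odinger. \"Uber die Umkehrung der Naturgesetze. \emph{Sitzungsber. Preuss. Akad. Wiss., Phys.-Math. Kl.}, 1931.
\bibitem{Shl} D.~Shlyakhtenko. Random Gaussian band matrices and freeness with amalgamation. \emph{Int. Math. Res. Not.}, 1996.
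\bibitem{Sin} R.~Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. \emph{Amer. Math. Monthly} 74, 1967.
\bibitem{SWB} Y.~Sun, G.~Wang and J.~Blanchet. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120, 2026.
\bibitem{ZKH} B.~Zhan, S.~Kimmel and A.~Hassidim. Super-polynomial quantum speed-ups for Boolean evaluation trees with hidden structure. \emph{ITCS}, 2012. arXiv:1101.0796.
\end{thebibliography}
\end{document}
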